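# The Price of Adaptivity in Sketching-based Preconditioned Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case overhead of the adaptive solvers of Lacotte and Pilanci for regularized least-squares, which double the sketch size whenever an approximate Newton decrement fails to decay at a target rate. Let $d_e$ be the effective dimension and let $\kappa=1+\|A\|^2/\nu^2$. We show that their adaptive preconditioned conjugate gradient method (PCG) can lose order $\log d_e\cdot\log\kappa+\log^2 d_e$ iterations, even when the Hessian has condition number at most 3, and we find the exact leading constants. Hence the iteration count $\mathcal O(\log(1/\varepsilon)+\log^2d_e)$ stated for this method holds if and only if $\kappa$ is polynomial in $d_e$. Without a bound on $\kappa$, halving the error can take $\Omega(d/\log^2d)$ iterations. The lower bound covers Gaussian, Hadamard and sparse embeddings, and no tightening of the test based on the current sketch's decrements avoids it. In contrast, we prove that the adaptive iterative Hessian sketch, whose inner solver is slower, always needs only $\mathcal O(\log(1/\varepsilon)+\log d_e)$ iterations. Finally, we give a test under which PCG keeps its accelerated rate and loses only $\mathcal O(\log d_e)$ iterations.

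## 1. Introduction

Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^d$, $\nu>0$ and a diagonal matrix $\Lambda\succeq I$, we study iterative solvers for

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x)=\tfrac12x^\top Hx-b^\top x\Big\},\qquad H=A^\top A+\nu^2\Lambda. \tag{1.1}$$

A random embedding $S\in\mathbb R^{m\times n}$ yields the preconditioner $H_S=A^\top S^\top SA+\nu^2\Lambda$. It can be used in PCG [11, 5] or in the iterative Hessian sketch (IHS) [4]. Both methods converge at a rate independent of the conditioning once $m$ is large enough in terms of the effective dimension $d_e=\operatorname{tr}(A^\top AH^{-1})/\|A^\top AH^{-1}\|$.

Since $d_e$ is rarely known, Lacotte and Pilanci [1] start from a small sketch and monitor the approximate Newton decrement $\tilde\delta_t=\frac12\nabla f(x_t)^\top H_S^{-1}\nabla f(x_t)$. If the current sketch was drawn at time $I$, a candidate iterate with decrement $\tilde\delta^+$ is accepted when

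$$\tilde\delta^+\le c\,\phi^{\,t+1-I}\,\tilde\delta_I, \tag{1.2}$$

where $\phi$ is the target rate and $c$ is a constant. Otherwise the sketch size is doubled, a new sketch is drawn, and the solver restarts at $x_t$. Their Theorem 4.1 shows that, with high probability, there are at most $K=\mathcal O(\log d_e)$ doublings and the error $\delta_t=\frac12\|x_t-x^*\|_H^2$ of adaptive PCG satisfies

$$\frac{\delta_t}{\delta_0}\le4\,\phi^t\,(c\kappa)^K\,2^{K^2},\qquad\kappa=1+\frac{\|A\|^2}{\nu^2}. \tag{1.3}$$

They deduce an iteration count of $\mathcal O(\log(1/\varepsilon)+\log^2d_e)$, on which their running times rest [1, (1.6), Section 4.1.3, Table 2].

This deduction omits the term $K\log\kappa$. The omission matters because the solver is meant for ill-conditioned problems. Still, there are reasons to expect the term to be an artifact. The proof of (1.3) multiplies the worst-case distortions of $K$ independent sketches, whereas PCG never increases the error and is optimal for each fixed sketch. Moreover, the earlier work [2] states a bound for an adaptive IHS with only one factor $\kappa$.

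We show that the term is real, and we identify the feature of the method that causes it.

Adaptive sizes have since been used for Newton sketches [3, 7], Nyström preconditioners [6] and preconditioned LSQR [8]. Existing lower bounds concern other resources, such as the size of a single sketch for ridge regression [9] or the number of matrix-vector products without a sketch [10]. We know of no earlier lower bound on the cost of the test (1.2).

It is classical that conjugate gradient residuals can misrepresent the error. Indeed, both sequences can be prescribed if one is free to design the matrix [11, 12]. The delay caused by small outlying eigenvalues [13] and the use of Chebyshev points as hard spectra [19] are also classical, and we build on these ideas. Here, however, the preconditioned matrix is random and changes at each restart. One instance, fixed in advance, must mislead about $\log_2d_e$ independent preconditioners in succession.

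### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\log$ for the natural logarithm, and $|\mu|$ for the total mass of a measure. As in [1], we set $C_S=H^{-1/2}H_SH^{-1/2}$ and $\Delta=H^{1/2}(x-x^*)$, so that $2\delta=\|\Delta\|^2$ and $2\tilde\delta=\Delta^\top C_S^{-1}\Delta$. We fix $\rho\in(0,1/4)$ and put

$$r=\frac{1+\sqrt\rho}{1-\sqrt\rho}<3,\qquad c=4r,\qquad\phi=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}=\Big(\frac{\sqrt r-1}{\sqrt r+1}\Big)^2<e^{-5/2}.$$

These are the parameters of adaptive PCG [1, Algorithm 4.2]. The time $t$ counts accepted steps, and arithmetic is exact. Constants hidden in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $\rho$ and on a tolerance $\eta$.

### 1.2. Overview of our Contributions

**A sharp lower bound for adaptive PCG.** The proof of (1.3) gives the overhead $\kappa^K2^{K^2/2+\mathcal O(K)}$. We show that both $\kappa^K$ and $2^{K^2/2}$ are attained, with these exponents, by one well-conditioned ridge regression problem (Theorem 3.1 and Corollary 3.2). For large $\kappa$, appending a zero column gives a problem on which the error is not even halved during the lost iterations.

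The cause is the scale invariance of PCG. In our example, when $m\ll d_e$, the matrix $C_S^{-1}$ has $m$ tiny eigenvalues and a tight cluster of eigenvalues of order $\kappa$. The decrements cannot distinguish this cluster from a cluster near 1. So the test accepts order $\log\kappa$ steps, most of which reduce a component that is already negligible. The remaining error lies essentially in the row space of the old sketch. For the next sketch it belongs to the cluster again, and the process repeats.

**Adaptive methods that do not depend on $\kappa$.** The fixed step size of the IHS exposes the scale of $C_S^{-1}$. We use this to show that the adaptive IHS of [1], unchanged, needs neither the $\kappa$ term nor the $\log^2d_e$ term in its big-O complexity (Theorem 4.1). In the worst case, the ranking of the two adaptive methods is therefore the reverse of their ranking for a fixed sketch. We then remove both terms for PCG by changing the right-hand side of (1.2) (Theorem 4.2).

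*Table 1. Iterations sufficient to reach $\delta_t\le\varepsilon\delta_0$, up to an additive $\mathcal O(K)$.*

| Method | Iterations | Upper bound | Matching example |
|---|---|---|---|
| Adaptive PCG | $\dfrac{\log\frac1\varepsilon+K\log\kappa+\frac{\log2}2K^2}{\log(1/\phi)}$ | [1], Proposition 2.2 | Theorem 3.1 |
| Adaptive IHS | $\dfrac{\log\frac1\varepsilon+\min\{\log\frac1\varepsilon,\frac{\log2}2K^2\}}{\log(1/\rho)}$ | Theorem 4.1 | Theorem 4.1 |
| PCG with test (4.2) | $\dfrac{\log\frac1\varepsilon}{\log(1/\phi)}$ | Theorem 4.2 | not claimed |

### 1.3. Open Questions

Our example in which the error is not halved requires $\log\kappa\gtrsim\log^2d_e$. For smaller $\kappa$, we show that the overhead is attained at a specific small accuracy, and the worst-case halving time remains open. Our results are asymptotic and do not conflict with the favorable experiments in [1]. It would be interesting to know how much of the delay appears on real data and in floating point arithmetic.

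## 2. Preliminaries

### 2.1. Randomized Sketches

We use the three embeddings of [1], each normalized so that $\mathbb E\,S^\top S=I$.

- A Gaussian embedding has independent $\mathcal N(0,1/m)$ entries.
- The subsampled randomized Hadamard transform (SRHT) consists of $m$ rows of the $\pm1$ Walsh–Hadamard matrix, sampled without replacement, scaled by $m^{-1/2}$ and given independent random column signs.
- The sparse Johnson–Lindenstrauss transform (SJLT) has independent columns, each a uniformly random signed coordinate vector.

For a failure probability $p$, let $m_p$ be such that $\mathbb P(\|C_S-I\|\le\max\{\sqrt v,v\})\ge1-p$ whenever $v>0$ and $m\ge m_p/v$. By [1, Table 1], one can take $m_p$ of order $d_e+\log(1/p)$, $\log(d_e/p)(d_e+\log(n/p))$ and $d_e^2/p$, respectively.

Let $S_0,S_1,\dots$ be independent embeddings of sizes $m_j=2^jm_{\rm init}$, and let $K=\lceil\log_2(m_p/(\rho\,m_{\rm init}))_+\rceil$. Taking $v=\rho2^{K-j}$ shows that the event

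$$\mathcal E=\big\{\|C_{S_j}\|\le2^{K-j+1}\text{ for }0\le j\le K\big\}\cap\big\{\|C_{S_K}-I\|\le\sqrt\rho\big\}$$

has probability at least $1-(K+1)p$.

### 2.2. Phases and Spectral Measures

*Phase $j$* is the part of the run that uses $S_j$. Consider a phase that starts at the error vector $\Delta$. Let $(\theta_i,v_i)$ be orthonormal eigenpairs of $C_S^{-1}$, and let $\mu$ be the measure that puts mass $\theta_i\langle v_i,\Delta\rangle^2$ at $\theta_i$. After $s$ steps, the error vector is $Q_s(C_S^{-1})\Delta$ for a polynomial $Q_s$ with $Q_s(0)=1$. The error and the decrement are then

$$2\delta^{(s)}=\int Q_s^2\,\theta^{-1}d\mu,\qquad2\tilde\delta^{(s)}=\int Q_s^2\,d\mu. \tag{2.1}$$

For the IHS, $Q_s(\theta)=(1-(1-\rho)\theta)^s$. For PCG, $Q_s$ minimizes $\delta^{(s)}$ among polynomials of degree at most $s$ [1, Theorem 3.3], so the error never increases. If $\mu$ has more than $s$ atoms, this minimizer is the degree $s$ orthogonal polynomial of $\mu$, and its zeros are real and positive [14].

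When $\|C_S-I\|\le\sqrt\rho$, we have from [1, Lemma 2.1, Theorem 3.2 and (3.3)]

$$\frac{\delta}{1+\sqrt\rho}\le\tilde\delta\le\frac{\delta}{1-\sqrt\rho},\qquad\delta^{(s)}_{\rm IHS}\le\rho^s\delta^{(0)},\qquad\delta^{(s)}_{\rm PCG}\le\min\{\rho^s,4\phi^s\}\,\delta^{(0)}. \tag{2.2}$$

### 2.3. Decrement Tests

Our lower bound applies to the following class of acceptance rules.

**Definition 2.1.** A sequence $(\tilde\delta^{(0)},\dots,\tilde\delta^{(s)})$ is *plausible* if PCG produces it from some error vector and some matrix $C$, in place of $C_S$, with $\|C-I\|\le\sqrt\rho$. A *decrement test* is an acceptance rule that does not depend on future sketches and satisfies two conditions.

- **(T1)** It rejects step $s$ of a phase if $\tilde\delta^{(s)}>c\phi^s\tilde\delta^{(0)}$.
- **(T2)** It accepts step $s$ if $(\tilde\delta^{(0)},\dots,\tilde\delta^{(s)})$ is plausible.

By (2.2), plausible sequences satisfy $\tilde\delta^{(s)}\le c\phi^s\tilde\delta^{(0)}$. Thus (1.2) is the most lenient decrement test. The strictest one rejects as soon as the decrements of the phase prove that the sketch is inadequate.

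The next bound follows from the argument of [1, Theorem 4.1], without rounding the exponent of 2.

**Proposition 2.2.** *On $\mathcal E$, adaptive PCG with any decrement test satisfies, for all $t\ge0$,*

$$\delta_t/\delta_0\le4\phi^t(c\kappa)^K2^{K(K+3)/2}.$$

### 2.4. Proof of Results in Section 2

Since $H\preceq\kappa\nu^2\Lambda\preceq\kappa H_S$, we have $\tilde\delta\le\kappa\delta$. We also have $\delta\le\|C_S\|\tilde\delta$. By (T1), every accepted step of a phase $j<K$ therefore satisfies $\delta^{(s)}\le2^{K-j+1}c\kappa\phi^s\delta^{(0)}$. This also holds for $s=0$. In phase $K$, every step is accepted by (T2), and $\delta^{(s)}\le4\phi^s\delta^{(0)}$. Multiplying these bounds proves Proposition 2.2. ∎

## 3. Lower Bounds for Adaptive PCG

In this section, $k$ is a bound on the effective dimension and $\kappa$ is a bound on $1+\|A\|^2/\nu^2$. We put

$$L=\lceil\log(\kappa k)\rceil,\qquad w_j=k/m_j,\qquad J=\#\{j\ge0:\ w_j\ge L\log^2k\}.$$

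The number $J$ counts the phases that our construction controls.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a constant $B=B(\rho,\eta)$ with the following property. Let $k\ge B$, $\kappa\ge6$ and $J\ge1$. There are instances of (1.1) and initial points, with*

$$\nu=1,\qquad\Lambda=I,\qquad n\le k^{16},\qquad k/2\le d_e\le k,\qquad1+\|A\|^2\le\kappa,$$

*on which adaptive PCG, with any decrement test and any of the three embeddings, behaves as follows with probability at least $1-\eta$.*

*(a) On the first instance, $d=k$, the condition number of $H$ is at most 3, and*

$$\frac{\delta_t}{\delta_0}\ge\prod_{j<J}w_j^{-1-\eta}\qquad\text{for all }t\le\frac{1-\eta}{\log(1/\phi)}\sum_{j<J}\log(\kappa w_j^2).$$

*(b) On the second instance, $d=k+1$. If $\log\kappa\ge B\log^2k$, then*

$$\frac{\delta_t}{\delta_0}>\frac12\qquad\text{for all }t\le\frac{1-\eta}{\log(1/\phi)}\,J\log\kappa.$$

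The large value of $n$ serves only to treat the three embeddings at once. For Gaussian embeddings, any $n\ge d$ works.

In the next statement, the worst case is taken over problems with $d_e\le k$, $n\le k^{16}$ and $1+\|A\|^2/\nu^2\le\kappa$. Random quantities are measured by their medians.

**Corollary 3.2.** *Let $m_{\rm init}=1$, $k\to\infty$ and $\kappa=\kappa(k)\ge6$. Consider adaptive PCG with any decrement test.*

*(i) For Gaussian embeddings and the SRHT, if $\log\kappa\le k^{o(1)}$, the worst-case value of $\sup_t\delta_t/(\phi^t\delta_0)$ is*

$$\big(\kappa^{\log_2k}\;2^{(\log_2k)^2/2}\big)^{1+o(1)}.$$

*(ii) If in addition $\log\kappa/\log^2k\to\infty$, the worst-case number of iterations needed to halve the error is*

$$(1+o(1))\,\frac{\log_2k\cdot\log\kappa}{\log(1/\phi)}.$$

*(iii) For each of the three embeddings, the worst-case iteration count is $\mathcal O(\log(1/\varepsilon)+\log^2k)$, uniformly in $\varepsilon$, if and only if $\log\kappa=\mathcal O(\log k)$. If $\kappa$ is unrestricted, halving the error can take $\Omega(d/\log^2d)$ iterations.*

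### 3.1. The Hard Instances

We may assume $\eta\le1/3$. For $\gamma\in(0,r-1)$, put

$$a=\frac{(1+\gamma)\kappa}{r},\qquad y=\frac{\kappa+a+2\gamma\kappa}{\kappa-a}.$$

Then $2\le\kappa/3\le a<\kappa$. The number $y$ does not depend on $\kappa$, and $(y+\sqrt{y^2-1})^2\to1/\phi$ as $\gamma\to0$. We fix $\gamma=\gamma(\rho,\eta)$ so that

$$\big(y+\sqrt{y^2-1}\big)^2\le\phi^{-(1+\eta)}. \tag{3.1}$$

Let $h_1,\dots,h_L$ be the zeros of the degree $L$ Chebyshev polynomial of the interval $[a,\kappa]$. Split the $k$ coordinates into $L$ blocks of sizes $\lfloor k/L\rfloor$ or $\lceil k/L\rceil$. Let $H_0$ be the diagonal matrix equal to $h_i$ on block $i$, and put $D=(I-H_0^{-1})^{1/2}$.

Let $q$ be the least power of two with $q\ge k^{14}$, and let $n$ be the least power of two with $n\ge kq$. Define $U\in\mathbb R^{n\times k}$ as $I_k\otimes\mathbf 1_q/\sqrt q$, padded with zero rows. Its columns are orthonormal.

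The first instance is

$$A=U(H_0-I)^{1/2},$$

for which $H=H_0$. The second is obtained by appending a zero column, so that $H=H_0\oplus1$. In both cases $k/2\le d_e\le k$, because $\frac12I\preceq D^2\preceq I$.

We write error vectors as $\Delta=(u,z)$. Here $u\in\mathbb R^k$ has blocks $u_1,\dots,u_L$, and $z$ is the coordinate of the zero column, with $z=0$ in the first instance. We take $x_0=0$ and $b=-H^{1/2}\Delta_0$. The initial error $\Delta_0$ has $\|u_i\|^2=1/L$ for all $i$, and $z^2=3$ in the second instance.

### 3.2. Analysis of a Single Phase

We call $u\ne0$ *balanced* if $\|u_i\|^2\ge\|u\|^2/(9L)$ for all $i$. This property will be preserved from one restart to the next.

For a sketch $S$ with $m$ rows, put $w=k/m$ and $G=SU$. Let $G_i$ be the submatrix of $G$ formed by the columns of block $i$. We call $S$ *regular for $u$*, with parameter $\zeta\in(0,1)$, if

$$\frac{w}{2L}I\preceq G_iG_i^\top\preceq\frac{2w}{L}I\quad\text{and}\quad\|G_iu_i\|^2\le\frac{w}{4L}\|u_i\|^2\quad\text{for all }i, \tag{3.2}$$

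$$\zeta\|Du\|^2\le\|GDu\|^2\le\zeta^{-1}\|Du\|^2. \tag{3.3}$$

**Lemma 3.3.** *There is $\zeta=\zeta(\eta)$ such that the following holds for large $k$ and any number $L\ge1$ of blocks. Assign to each $j$ a random vector independent of $S_j$. With probability at least $1-\eta$, every $S_j$ with $w_j\ge L\log^2k$ is regular for its vector.*

The main step is the following deterministic statement.

**Lemma 3.4.** *Let $k$ be large in terms of $\rho$ and $\eta$. Consider a phase of PCG, under a decrement test, that starts at $(u,z)$ with $u$ balanced. Assume that its sketch is regular for $u$ and that $w\ge L\log^2k$. Put*

$$R=\frac{\kappa\|u\|^2}{z^2+\|u\|^2/w^2}.$$

*Assume either that $z=0$, or that $\kappa\ge k$ and $R\ge\sqrt\kappa\,w^2$. Then the phase ends after a finite number $\tau$ of accepted steps, at a vector $(u',z')$ such that $u'$ is balanced and*

$$\phi^{-\tau}\ge R^{1-\eta},\qquad\|u'\|^2\ge w^{-1-\eta}\|u\|^2,\qquad|z'|\ge(1-\kappa^{-1/3})|z|.$$

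### 3.3. Proofs of Results in Section 3

#### 3.3.1. Proof of Lemma 3.3

Fix $j$ and condition on its vector $u$. Put $N=k/L$, so that $N/m=w/L\ge\log^2k$.

Suppose first that $G$ has independent $\mathcal N(0,1/m)$ entries, as it does for Gaussian embeddings. For $m\le N'$, the singular values of a standard Gaussian $m\times N'$ matrix lie within $\sqrt m+x$ of $\sqrt{N'}$, except with probability $2e^{-x^2/2}$ [17]. Also $\mathbb P(\chi_m>\sqrt m+x)\le e^{-x^2/2}$. Take $x=\sqrt N/10$. Except with probability $3Le^{-N/200}$, for every $i$ the singular values of $G_i$ lie in $[0.8,1.2]\cdot\sqrt{w/L}$, and $\|G_iu_i\|\le0.2\sqrt{w/L}\,\|u_i\|$. There are at most $\log_2k$ relevant indices $j$, so these failure probabilities sum to $o(1)$.

Next, $\|GDu\|^2$ is distributed as $\|Du\|^2\chi_m^2/m$. By the Chernoff bound, the lower tail of $\chi_m^2/m$ at $x<1$ and its upper tail at $x>1$ are at most $(xe^{1-x})^{m/2}$. Hence, for $\zeta$ small enough,

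$$\sum_{m\ge1}\mathbb P\big(\chi_m^2/m\notin[4\zeta,1/(4\zeta)]\big)\le\eta/2.$$

This proves the Gaussian case. For large $k$, the slack in these estimates also gives (3.2) and (3.3) for every matrix within operator distance $3/\sqrt k$ of $G$. It remains to couple the other two embeddings with a Gaussian matrix to this accuracy.

Each column of $SU$ is $q^{-1/2}$ times the sum of $q$ consecutive columns of $S$, and these groups are disjoint. For the SJLT, the columns of $S$ are independent centered unit vectors, and each column of $SU$ has covariance $I/m$.

For the SRHT, condition on the sampled rows. Except with probability $m^2/q$, their indices are distinct modulo $q$. The Walsh–Hadamard matrix of order $n$ is the Kronecker product of those of orders $n/q$ and $q$, so the sampled rows are then orthogonal on each group. Again the columns of $S$ are independent centered unit vectors, and each column of $SU$ has covariance $I/m$.

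We now use Yurinskii's coupling [18, Chapter 10, Theorem 10]. Let $\xi_1,\dots,\xi_q$ be independent centered vectors in $\mathbb R^m$, let $x>0$, and put $\beta=mx^{-3}\sum_l\mathbb E\|\xi_l\|^3$. The theorem gives a centered Gaussian vector $g$, with the covariance of $\sum_l\xi_l$, such that

$$\mathbb P\Big(\Big\|\sum_l\xi_l-g\Big\|>3x\Big)\le C_0\,\beta\Big(1+\frac{|\log\beta|}{m}\Big)$$

for a universal constant $C_0$. With $x=1/k$, we have $\beta\le k^4q^{-1/2}\le k^{-3}$. Couple the $k$ columns independently. A union bound over columns and sketches shows that, with probability $1-o(1)$, each $S_jU$ is within Frobenius distance $3/\sqrt k$ of a Gaussian matrix. ∎

#### 3.3.2. Proof of Lemma 3.4

Normalize $\|u\|=1$. In both cases of the lemma,

$$\sqrt\kappa\,w^2\le R\le\kappa w^2\le\kappa k^2. \tag{3.4}$$

All $o(1)$ terms below are uniform in $\kappa$, $m$, $u$ and $z$.

**Step 1: the spectral measure.** On the coordinate $z$, the matrix $C_S$ acts as the identity. On $\mathbb R^k$, it equals

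$$C=H_0^{-1}+F^\top F,\qquad F=GD.$$

By (3.2), $\frac w4I\preceq FF^\top\preceq2wI$. Weyl's inequalities show that $C$ has $m$ eigenvalues in $[w/4,3w]$, and that its other eigenvalues lie in $[1/\kappa,1/a]$. Let $\Pi$ be the spectral projector for the first group. We claim that

$$\|\Pi u\|^2\asymp1/w. \tag{3.5}$$

The upper bound follows from $\frac w4\|\Pi u\|^2\le u^\top Cu\le\frac12+\zeta^{-1}$. For the lower bound, put $e=(I-\Pi)u$. Then $\|F^\top Fe\|=\|Ce-H_0^{-1}e\|\le2/a\le1$, and hence $\|Fe\|\le2/\sqrt w$. By (3.3),

$$\sqrt{\zeta/2}\le\|Fu\|\le\sqrt{2w}\,\|\Pi u\|+2/\sqrt w.$$

Since $w\ge\log^2k$, this proves (3.5).

Split $\mu=\mu_+ +\mu_-$, where $\mu_+$ is supported on $[a,\kappa]$. The measure $\mu_-$ consists of the contribution of $\Pi u$, supported on $[1/(3w),4/w]$, and an atom of mass $z^2$ at 1. By (3.5),

$$|\mu_-|\asymp z^2+w^{-2}=\kappa/R,\qquad|\mu|\le\kappa+z^2\le2\kappa. \tag{3.6}$$

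Every vector supported on block $i$ and annihilated by $G_i$ is an eigenvector of $C^{-1}$ with eigenvalue $h_i$. By (3.2), the projection of $u_i$ onto the row space of $G_i$ has squared norm at most $\|u_i\|^2/2$. Since $u$ is balanced,

$$\mu_+(\{h_i\})\ge h_i\|u_i\|^2/2\ge\kappa/(54L).$$

Let $\ell$ be the increasing affine map from $[a,\kappa]$ onto $[-1,1]$. It maps $[-\gamma\kappa,\kappa]$ onto $[-y,1]$. By (3.1), the Chebyshev polynomials satisfy $T_l^2\le\phi^{-(1+\eta)l}$ on this last interval. The polynomials $1,\sqrt2\,T_1\circ\ell,\dots,\sqrt2\,T_{L-1}\circ\ell$ are orthonormal for the uniform distribution on $h_1,\dots,h_L$. Expand a polynomial $P$ of degree at most $s<L$ in this basis. The Cauchy–Schwarz inequality gives

$$\max_{[-\gamma\kappa,\kappa]}P^2\le3\phi^{-(1+\eta)s}\,\frac1L\sum_iP(h_i)^2\le\frac{162}{\kappa}\,\phi^{-(1+\eta)s}\int P^2d\mu_+. \tag{3.7}$$

Let $s_0$ be the largest integer such that $162\,\phi^{-(1+\eta)s_0}|\mu_-|\le\gamma\kappa$. Let $s_1$ be the least integer such that $8c\kappa\phi^{s_1}<|\mu_-|$. By (3.6),

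$$\phi^{-s_0}\asymp R^{1/(1+\eta)},\qquad\phi^{-s_1}\asymp R. \tag{3.8}$$

Since $\phi^{-L}\ge(\kappa k)^{5/2}$, it follows from (3.4) that $1\le s_0<s_1<L$ for large $k$.

**Step 2: the first $s_0$ steps are accepted.** Let $\deg P\le s_0$. By (3.7) and the definition of $s_0$, we have $\int P^2d\mu_-\le\gamma\int P^2d\mu_+$. Since $a/(1+\gamma)=\kappa/r$, this gives

$$\frac\kappa r\int P^2d\mu\le\int\theta P^2d\mu\le\kappa\int P^2d\mu. \tag{3.9}$$

The measure $\mu$ has at least $L$ atoms. Let $\hat\mu$ be its Gauss quadrature with $s_0+1$ nodes, a positive measure with the same moments up to degree $2s_0+1$. Applying (3.9) to the Lagrange basis polynomials shows that all the nodes lie in $[\kappa/r,\kappa]$.

For $s\le s_0$, the measures $\mu$ and $\hat\mu$ have the same polynomials $Q_s$ and the same decrements (2.1). Now divide the nodes by $\kappa(1-\sqrt\rho)$ and keep their masses. This rescales the argument of each $Q_s$ and leaves the decrements unchanged. The new nodes lie in $[(1+\sqrt\rho)^{-1},(1-\sqrt\rho)^{-1}]$, so the new measure comes from a diagonal matrix within $\sqrt\rho$ of the identity.

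Thus $(\tilde\delta^{(0)},\dots,\tilde\delta^{(s)})$ is plausible for every $s\le s_0$. By (T2), all these steps are accepted.

**Step 3: accepted steps barely affect $\mu_-$, and the phase ends.** Suppose that a step $s\le s_1$ satisfies $\tilde\delta^{(s)}\le c\phi^s\tilde\delta^{(0)}$, as every accepted step does by (T1). By (3.6),

$$\int Q_s^2\,d\mu\le2c\kappa\phi^s. \tag{3.10}$$

Write $Q_s(\theta)=\prod_l(1-\theta/\vartheta_l)$ with $\vartheta_l>0$, and put $\sigma=\sum_l1/\vartheta_l$. Evaluating at the negative point $-\gamma\kappa$ and using (3.7), (3.8) and (3.10), we find

$$\gamma\kappa\sigma\le Q_s(-\gamma\kappa)\lesssim\phi^{-\eta s/2}\lesssim R^{\eta/2}\le(\kappa w^2)^{1/6}.$$

Hence $\sigma\lesssim w^{1/3}\kappa^{-5/6}$.

For $0\le\theta\le1/\sigma$, we have $Q_s(\theta)\ge1-\theta\sigma$. It follows that $Q_s\ge1/2$ on $[0,4/w]$. If $z\ne0$, then $\kappa\ge k\ge w$, so $\sigma\lesssim\kappa^{-1/2}$ and

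$$Q_s(1)\ge1-\kappa^{-1/3}. \tag{3.11}$$

In both cases $Q_s\ge1/2$ on the support of $\mu_-$. Then (3.10) gives $|\mu_-|\le8c\kappa\phi^s$, which is false for $s=s_1$.

Therefore the phase ends, and $s_0\le\tau<s_1$. Since $1/(1+\eta)>1-\eta$, (3.8) gives $\phi^{-\tau}\ge R^{1-\eta}$ for large $k$. The bound on $z'=Q_\tau(1)z$ follows from (3.11).

**Step 4: the final vector is balanced.** Write $u'=v+e'$, where $v=\Pi u'$. By Step 3 and (3.5), we have $\|v\|^2\ge\frac14\|\Pi u\|^2\gtrsim1/w$. In particular, $\|u'\|^2\ge w^{-1-\eta}$ for large $k$. By (3.8) and (3.10),

$$\|e'\|^2=\int Q_\tau^2\,\theta^{-1}d\mu_+\lesssim\phi^\tau\lesssim R^{-3/4}.$$

Using (3.4), $w\ge L\log^2k$ and $L\le1+\log\kappa+\log k$, we obtain

$$\frac{L\|e'\|^2}{\|v\|^2}\lesssim\frac{L}{\kappa^{3/8}\sqrt w}\le\frac{\sqrt L}{\kappa^{3/8}\log k}=o(1).$$

Next, the identity $v=CC^{-1}v$ reads $v=F^\top g+H_0^{-1}C^{-1}v$, with $g=FC^{-1}v$. The last term has norm at most $2\|v\|/w=o(L^{-1/2})\|v\|$. Consequently,

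$$\|u'-F^\top g\|=o(L^{-1/2})\,\|F^\top g\|.$$

By (3.2), each block of $F^\top g$ has squared norm at least $\frac{w}{4L}\|g\|^2\ge\frac1{8L}\|F^\top g\|^2$. Hence each block of $u'$ has squared norm at least $(1-o(1))\|u'\|^2/(8L)$, and $u'$ is balanced. ∎

#### 3.3.3. Proof of Theorem 3.1

The starting vector of phase $j$ is independent of $S_j$. If that phase never starts, assign it the zero vector. We work on the event of Lemma 3.3.

For (a), the initial vector is balanced and $z=0$. By induction, Lemma 3.4 applies to each phase $j<J$, with $R=\kappa w_j^2$. These phases last at least $(1-\eta)\sum_{j<J}\log(\kappa w_j^2)/\log(1/\phi)$ steps in total. At their end, the relative error is at least $\prod_{j<J}w_j^{-1-\eta}$. Since the error never increases, the same bound holds at all earlier times.

For (b), suppose that Lemma 3.4 has been applied to all phases before some $j<J$. At the start of phase $j$, the vector $u$ is balanced and $\|u\|^2\ge k^{-2j}$. Also $\|u\|^2+z^2\le2\delta_0=4$. Since $J\le\log_2k$ and $\log\kappa\ge B\log^2k$, for $B$ large enough we have $\kappa\ge k^{12}$ and

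$$R\ge\kappa k^{-2J}/4\ge\kappa^{1-\eta}\ge\sqrt\kappa\,k^2.$$

So the lemma also applies to phase $j$.

The first $J$ phases therefore last at least $(1-\eta)^2J\log\kappa/\log(1/\phi)$ steps. At their end,

$$2\delta\ge z^2\ge3(1-\kappa^{-1/3})^{2J}>2=\delta_0.$$

Running the argument with $\eta/2$ in place of $\eta$ proves (b). ∎

#### 3.3.4. Proof of Corollary 3.2

Take $p=1/k$. Then $K\le(1+o(1))\log_2k$ for Gaussian embeddings and the SRHT, and $K=\mathcal O(\log k)$ for the SJLT. All the upper bounds follow from Proposition 2.2.

If $\log\kappa\le k^{o(1)}$, then $J=(1-o(1))\log_2k$ and $\sum_{j<J}\log_2w_j=(\frac12+o(1))(\log_2k)^2$. At the last time allowed in Theorem 3.1(a),

$$\frac{\delta_t}{\phi^t\delta_0}\ge\phi\prod_{j<J}(\kappa w_j)^{1-3\eta}.$$

Since $\eta$ is arbitrary, this proves (i). Part (ii) follows in the same way from Theorem 3.1(b).

For (iii), suppose that $\log\kappa/\log k$ is unbounded. Apply Theorem 3.1(a) with $\kappa'=\min\{\kappa,e^{\log^2k}\}$. It gives an accuracy with $\log(1/\varepsilon)=\mathcal O(\log^2k)$ that requires $\Omega(\log k\log\kappa')$ iterations, and this is not $\mathcal O(\log^2k)$. For the last claim, apply Theorem 3.1(b) with $\log\kappa=k/(2\log^2k)$, for which $J\ge1$. ∎

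**Remark 3.5.** The analysis of the first $s_0$ steps does not need (T1). So, in the setting of Theorem 3.1(b), any rule that accepts plausible sequences during the first phase leaves the error unhalved for $\Omega(\log\kappa)$ steps. To remove $\kappa$, a test must reject some plausible sequences, which calls for information beyond the decrements.

## 4. Adaptive Methods without Condition Number Dependence

The upper bounds of this section hold for every instance of (1.1), with $K$ and $p$ as in Section 2.1.

### 4.1. Iterative Hessian Sketch

The adaptive IHS of [1, Algorithm 4.1] accepts step $s$ of a phase when $\tilde\delta^{(s)}\le r\rho^s\tilde\delta^{(0)}$. We use two facts about it. First, acceptance of the first step certifies that $\tilde\delta^{(0)}$ does not greatly overestimate $\delta^{(0)}$. Second, a fresh sketch is unbiased along the current error vector, however small the sketch is. Fresh sketches for ridge regression are also exploited in [16].

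**Theorem 4.1.** *With probability at least $1-(K+2)p$, the adaptive IHS satisfies, for all $t\ge0$,*

$$\frac{\delta_t}{\delta_0}\le\min\Big\{\frac{12^{K+1}}{p}\,\rho^{t/2},\ \ 9^{K+1}\,2^{(K+1)(K+2)/2}\,\rho^t\Big\}. \tag{4.1}$$

*Conversely, let $m_{\rm init}=1$ and let $k$ be large. There is an instance with $d_e=k$ on which, with probability at least $1-\eta$, some time $t$ satisfies*

$$\frac{\delta_t}{\delta_0}=k^{\pm\mathcal O(1)}\rho^{t/2}=k^{\pm\mathcal O(1)}\,2^{(\log_2k)^2/2}\rho^t.$$

In particular, the adaptive IHS halves the error on the instance of Theorem 3.1(b) within $\mathcal O(\log d)$ iterations. Adaptive PCG may need $\Omega(d/\log^2d)$ on the same instance.

### 4.2. Preconditioned Conjugate Gradient Method

We keep adaptive PCG as it is, except for the test. In phase $j$, we accept a candidate $x^+$ for time $t+1$ if and only if

$$\tilde\delta^+\le11\cdot32^{\,j}\,\phi^{\,t+1}\,\big(f(x_0)-f(x^+)\big). \tag{4.2}$$

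This needs no extra matrix-vector product, because a PCG step of size $\alpha_t$ decreases $f$ by $\alpha_t\tilde\delta_t$.

Both ingredients have precedents. The accumulated decrease of $f$ is a standard tool for error estimation in conjugate gradients [11, 15]. A clock that is not reset at restarts appears in the momentum test of [2]. The factor $32^j$ allows the first adequate sketch to absorb the delay left by its predecessors.

**Theorem 4.2.** *With probability at least $1-(K+1)p$, adaptive PCG with the test (4.2) rejects at most $K$ steps and keeps the sketch size at most $\max\{m_{\rm init},2m_p/\rho\}$. Moreover,*

$$\delta_t/\delta_0\le22\cdot32^K\,\phi^t\qquad\text{for all }t\ge0.$$

The rate, the sketch size bound and the probability are those of [1, Theorem 4.1]. The overhead drops from $\kappa^K2^{\Theta(K^2)}$ to $2^{\mathcal O(K)}$. The iteration count stated in [1] is therefore valid for this modified method, with $\log d_e$ in place of $\log^2d_e$.

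### 4.3. Proofs of Results in Section 4

#### 4.3.1. Proof of Theorem 4.1

**Upper bound.** Consider a phase whose first step is accepted, and let $\bar\theta=\int\theta\,d\mu/|\mu|$. By Jensen's inequality,

$$\big(1-(1-\rho)\bar\theta\big)^2\le\tilde\delta^{(1)}/\tilde\delta^{(0)}\le r\rho\le1,$$

so $\bar\theta\le3$. A second application gives $2\delta^{(0)}=\int\theta^{-1}d\mu\ge|\mu|/\bar\theta$, and hence $\tilde\delta^{(0)}\le3\delta^{(0)}$. Every accepted step of the phase thus satisfies

$$\tilde\delta^{(s)}\le9\rho^s\delta^{(0)}. \tag{4.3}$$

On $\mathcal E$, no step of phase $K$ is rejected, by (2.2). In each phase $j\le K$, (4.3) gives $\delta^{(s)}\le9\cdot2^{K-j+1}\rho^s\delta^{(0)}$, which also holds for $s=0$. Multiplying over the phases gives the second bound in (4.1).

For the first bound, let $\Delta$ be the starting vector of phase $j$, and put $X_j=\Delta^\top C_{S_j}\Delta/\|\Delta\|^2$. Set $X_j=1$ if the phase never starts or if $\Delta=0$. Then $\int\theta^{-2}d\mu=2X_j\delta^{(0)}$. Since $0\le Q_s\le1$ on $[0,1]$, the Cauchy–Schwarz inequality gives

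$$2\delta^{(s)}\le\int_{\theta>1}Q_s^2\,d\mu+\int_{\theta\le1}Q_s\,\theta^{-1}d\mu\le2\tilde\delta^{(s)}+2\sqrt{X_j\,\tilde\delta^{(s)}\delta^{(0)}}.$$

Together with (4.3), this yields $\delta^{(s)}\le(9+3\sqrt{X_j})\rho^{s/2}\delta^{(0)}$, which again holds for $s=0$.

Since $\mathbb E\,C_{S_j}=I$, we have $\mathbb E[X_j\mid S_0,\dots,S_{j-1}]=1$. Therefore $\mathbb E\prod_{j=0}^K(9+3\sqrt{X_j})\le12^{K+1}$. Markov's inequality completes the proof of (4.1).

**Lower bound.** Use the first instance of Section 3.1 with a single block and $H_0=I/(1-\sqrt\rho)$. Then $d_e=k$ and

$$C_S=(1-\sqrt\rho)I+\sqrt\rho\,G^\top G.$$

Work on the event of Lemma 3.3 with $L=1$. Consider a phase with $w\ge\log^2k$, and normalize its starting vector to have norm 1.

On $\ker G$, each step multiplies the error vector by $-\sqrt\rho$. By (3.2) and (3.3), the component in the row space of $G$ has squared norm $\asymp1/w$, and the eigenvalues of $C_S^{-1}$ on that space are $\asymp1/w$. At these eigenvalues, $Q_s^2\in[1/2,1]$ for all $s\le\sqrt w$. Hence, for such $s$,

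$$2\tilde\delta^{(s)}=\rho^sM+\epsilon_s,\qquad M\asymp1,\qquad\epsilon_s\asymp w^{-2},$$

where $M$ does not depend on $s$.

Since $r>1$, the test passes while $\rho^sw^2$ exceeds a large constant, and fails once $\rho^sw^2$ falls below a small one. The phase therefore ends with

$$\rho^\tau\asymp w^{-2},\qquad\tilde\delta^{(\tau)}\asymp w^{-2},\qquad\delta^{(\tau)}\asymp w^{-1}. \tag{4.4}$$

There are at most $\log_2k$ such phases, and the product of their values $w_j$ is $k^{\pm\mathcal O(1)}2^{(\log_2k)^2/2}$. Multiplying (4.4) over these phases proves the claim. ∎

**Remark 4.3.** Lacotte and Pilanci propose to stop when $\tilde\delta_t\le\varepsilon/(m_p+1)$, and they ask for a less conservative criterion [1, Section 1.3 and Remark 4.2]. By (4.4), the ratio $\delta_t/\tilde\delta_t$ reaches order $d_e/m$ on actual iterates. For Gaussian embeddings and $m_{\rm init}=1$, the factor $m_p+1$ in this rule therefore cannot be lowered by more than a constant.

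#### 4.3.2. Proof of Theorem 4.2

Work on $\mathcal E$. Put $\Gamma_t=f(x_0)-f(x_t)=\delta_0-\delta_t$, and define $\Gamma^+$ and $\delta^+$ likewise for a candidate. Since PCG never increases the error, $\Gamma_t$ is nondecreasing and $\Gamma_t\le\Gamma^+\le\delta_0$. If $x_t$ was accepted in a phase $j\le K$, then (4.2) gives

$$\delta_t\le2^{K-j+1}\cdot11\cdot32^j\,\phi^t\,\Gamma_t. \tag{4.5}$$

The right-hand side is at most $22\cdot32^K\phi^t\delta_0$. It remains to show that phase $K$, if it is reached, rejects no step.

Let this phase start at time $I$. By (2.2), its candidate for time $t+1$ satisfies

$$\tilde\delta^+\le2\delta^+\le8\phi^{t+1-I}\delta_I.$$

If $I=0$, then $\delta^+\le\rho\delta_0$ by (2.2). Hence $\Gamma^+\ge\frac34\delta_0$, and $\tilde\delta^+\le11\phi^{t+1}\Gamma^+$.

If $I>0$, then $x_I$ was accepted in some phase $j<K$. By (4.5),

$$\tilde\delta^+\le16\cdot2^{K-j}\cdot11\cdot32^j\,\phi^{t+1}\Gamma^+\le11\cdot32^K\phi^{t+1}\Gamma^+.$$

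In both cases the candidate is accepted. ∎
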